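\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Fi}{\mathcal{F}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\NG}{\mathrm{NG}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}

\title{\bf Actor-Dual-Critic Dynamics without Reachability:\\ Exact Equilibria and Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The actor-dual-critic dynamics of Donmez, Arslantas and Sayin let independent agents learn in zero-sum and identical-interest stochastic games from their own payoffs. The existing guarantee gives an approximate equilibrium, has no rate, and requires every transition to have positive probability. We remove all three limitations. For an arbitrary transition kernel and any three ordered polynomial step sizes, we prove almost sure convergence on the states that are visited infinitely often. These are all the states when the game is communicating. If exploration decays, the Nash gap of the strategies actually played tends to zero in both classes, at a polynomial rate for suitable polynomial schedules. In irreducible identical-interest games, the exponents can be made arbitrarily close to $1/8$ for the last iterate and $1/4$ for the time average. For almost every common reward function, the strategies converge to a single equilibrium with an exponent arbitrarily close to $1/3$. The main tool is a quasi-monotonicity estimate that tolerates non-summable errors.
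\end{abstract}

\section{Introduction}

Agents that share an environment often have to learn with very little information. Each sees the state and its own reward, but has no model and cannot see what the others do. Stochastic games \citep{Shapley53} describe such problems, and a basic test of a learning rule is whether it leads to equilibrium when everybody uses it. Zero-sum and identical-interest games are usually treated by different algorithms, although an agent need not know which kind of game it faces.

\citet{Donmez26} proposed one rule for both, the \emph{actor-dual-critic} dynamics. Their Theorems 1 and 2 state that the limit superior of the Nash gap is at most a constant times the exploration rate. They assume that $p(s'\mid s,a)>0$ for all $(s,a,s')$, and they leave weaker reachability conditions open for identical-interest games. For those games they also confine the step sizes to a narrow range, in which the actor's decay exponent exceeds $0.9$.

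\subsection{Contributions}

Positive transitions exclude navigation problems, queues, and any other model in which some state takes several steps to reach. We therefore ask:
\begin{center}
\emph{Do the actor-dual-critic dynamics reach exact equilibrium\\ without assumptions on the transitions, and how fast?}
\end{center}
We answer this for both classes of games. The update rules are unchanged, except that the exploration rate may decay.

\textit{Convergence without reachability:} We allow every transition kernel and all step-size exponents $0<\rho_\lambda<\rho_\alpha<\rho_\beta\le1$. The guarantees hold on the closed class of states that the play enters. No algorithm can give a general guarantee elsewhere, because the other states may never be observed.

\textit{Exact equilibria and rates:} With one fixed exploration schedule, independent of the game, the Nash gap tends to zero almost surely in both classes. Polynomial schedules give explicit polynomial rates. For almost every identical-interest game, the strategies themselves converge, with an improved rate.

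\textit{Quasi-monotonicity with non-summable errors:} The identical-interest argument of \citet{Donmez26} sums the errors made by the actors. It uses an $O(1/k)$ bound on the disagreement between the agents' critics, which fails in general (Section~\ref{sec:examples}). We show that, when the stage game drifts linearly, errors of size $\delta$ cost only $O(\delta)$ in total, however many steps the actors take. This also gives an independent proof of the original identical-interest theorem.

\subsection{Related Work}

The dynamics build on individual Q-learning and weakened fictitious play \citep{Leslie05,Leslie06}. In zero-sum stochastic games, \citet{Sayin21} obtain approximate equilibria for averaged strategies when the game is communicating. Their exact result requires every state to be reachable under every action sequence. \citet{Chen23} and \citet{Ouhamma23} give finite-sample guarantees for approximate equilibria under weak reachability. Under a uniform hitting-time assumption, \citet{Cai23} prove a last-iterate rate, which \citet{Zhang26} improves to $\widetilde O(k^{-1/4})$. Our zero-sum theorem needs no such assumption, but it does not improve that exponent.

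In Markov potential games, \citet{Maheshwari24} describe the limit set of an actor-critic rule under positive transitions. \citet{Dong24} obtain an average gap of order $k^{-1/5}$ over $k$ episodes. The best single-trajectory rates that we know are those of \citet{Etesami26}. They are $\widetilde O(k^{-1/5})$ for the time average and, with another tuning, $\widetilde O(k^{-1/9})$ for the last iterate. They hold under a hitting-time assumption and up to additive residual terms. On irreducible identical-interest games we improve both exponents, with a single tuning and no residual terms. Those bounds, however, are finite-time and cover the wider class of Markov $\alpha$-potential games. Ours are asymptotic, with constants that depend on the game and the sample path.

Several ingredients of our proofs have earlier sources. Quasi-monotonicity goes back to \citet{Monderer96}. Its use in stochastic games, through the most negative Bellman residual, is due to \citet{Baudin22} and \citet{Sayin22}. Our descent estimate is in the spirit of the quantitative Sard theorem of \citet{Yomdin83}. It is related to analyses of biased gradient methods with a fixed objective \citep{Tadic17,Bolte24}, whereas our objective moves with the slow critic. The zero-sum proof adapts the induction of \citet{Robinson51}, whose rate was computed by \citet{Shapiro58}.

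Sections~\ref{sec:games} and~\ref{sec:dynamics} present the games and the dynamics. Section~\ref{sec:results} states the results and Section~\ref{sec:analysis} proves them. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes.

\textbf{Notations.} We write $\|\cdot\|$ for the maximum norm and $\one$ for a vector of ones. Actions are identified with vertices of the simplex, and functions of joint actions are extended multilinearly to $X:=\prod_i\Delta(\Ac^i)$. The positive constants $c$ and $C$ may change from line to line. They, and the constants in $O(\cdot)$, may depend on the game, the parameters and the sample path, but not on time.

\section{Stochastic Games}\label{sec:games}

There are $n$ agents, a finite state set $\St$, a finite joint action set $\Ac=\prod_i\Ac^i$, a transition kernel $p$, and a discount factor $\gamma\in[0,1)$. Given the past and the pair $(s_k,a_k)$, the next state has law $p(\cdot\mid s_k,a_k)$ and the reward $r^i_k$ of agent $i$ has mean $\bar r^i(s_k,a_k)$. Rewards are uniformly bounded, and $r_{\max}:=\max_i\|\bar r^i\|$. The game is \emph{zero-sum} if $n=2$ and $\bar r^2=-\bar r^1$. It is \emph{identical-interest} if all $\bar r^i$ equal a common $\bar r$.

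A \emph{closed class} is a minimal nonempty set $\Cl\subseteq\St$ with $p(\Cl\mid s,a)=1$ for all $s\in\Cl$ and $a\in\Ac$. Its states can be reached from one another by suitable joint actions. The game is \emph{communicating} if $\St$ is a closed class.

\begin{definition}[Nash Gap]
Let $v^i_\pi(s)$ be the expected discounted reward of agent $i$ from state $s$ under a stationary profile $\pi$. The Nash gap on a closed class $\Cl$ is
\[
\NG(\pi):=\max_{i}\,\max_{s\in\Cl}\,\max_{\hat\pi^i}\big(v^i_{\hat\pi^i,\pi^{-i}}(s)-v^i_\pi(s)\big).
\]
If $\NG(\pi)=0$, we call $\pi$ an equilibrium and $(v^i_\pi(s))_{s\in\Cl}$ an equilibrium value.
\end{definition}

Call a play \emph{$\epsilon$-exploratory} if, given the past, the agents randomize independently and agent $i$ gives each action probability at least $\epsilon/|\Ac^i|$.

\begin{definition}[Exploration Depth]\label{def:depth}
A number $\kappa\ge0$ is an exploration depth of $p$ if there is $c>0$ such that, for all $\epsilon\in(0,1)$, every $\epsilon$-exploratory play does each of the following within $|\St|-1$ transitions with probability at least $c\epsilon^\kappa$:
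\begin{enumerate}
\item[(a)] from any state, it enters some closed class;
\item[(b)] from any state of a closed class, it visits any prescribed state of that class.
\end{enumerate}
\end{definition}

Following a shortest path shows that $\kappa=n(|\St|-1)$ is an exploration depth of \emph{every} kernel. One can take $\kappa=0$ if the game is \emph{irreducible}, meaning that every pure stationary profile induces an irreducible chain. To see this, start from $\{s\}$ and repeatedly add the states from which every joint action leads into the current set with positive probability. If this stopped short of $\St$, some pure stationary profile would never reach $s$ from the remaining states. In particular, $\kappa=0$ in the setting of \citet{Donmez26}.

\section{Actor-Dual-Critic Learning Dynamics}\label{sec:dynamics}

Agent $i$ keeps a fast critic $q^i_k$, an actor $\pi^i_k$ and a slow critic $v^i_k$. The critics start at zero and the actor starts uniform. At stage $k$, the agent independently draws $a^i_k\sim\pi^i_k(s_k)$ and observes $r^i_k$ and $s_{k+1}$. Let $b^i_k(s)$ be a maximizer of $q^i_k(s,\cdot)$, with ties broken by any non-anticipating rule. For all $s$ and $a\in\Ac^i$, the updates are
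\begin{subequations}\label{eq:update}
\begin{align}
q^i_{k+1}(s,a)&=q^i_k(s,a)+\lambda_k\frac{\ind{(s_k,a^i_k)=(s,a)}}{\pi^i_k(a\mid s)}\big(r^i_k+\gamma v^i_k(s_{k+1})-q^i_k(s,a)\big),\\
\pi^i_{k+1}(s)&=\pi^i_k(s)+\alpha_k\Big((1-\epsilon_k)b^i_k(s)+\epsilon_k\frac{\one}{|\Ac^i|}-\pi^i_k(s)\Big),\\
v^i_{k+1}(s)&=v^i_k(s)+\beta_k\big(\pi^i_k(s)^Tq^i_k(s,\cdot)-v^i_k(s)\big).
\end{align}
\end{subequations}
For constant $\epsilon_k$, this is Algorithm 1 of \citet{Donmez26}. As they do, we also follow the \emph{exploration-free actor}, defined by $\mu_0=\pi_0$ and
\[
\mu^i_{k+1}(s)=\mu^i_k(s)+\alpha_k\big(b^i_k(s)-\mu^i_k(s)\big).
\]

\section{Main Results}\label{sec:results}

We first fix the parameters and relate $\mu_k$ to the strategies played.

\subsection{Three-timescale Dynamics}

Fix an exploration depth $\kappa$ of $p$.

\begin{assumption}[Step Sizes and Exploration]\label{as:step}
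We have $\lambda_k=(k+1)^{-\rho_\lambda}$, $\alpha_k=(k+1)^{-\rho_\alpha}$ and $\beta_k=(k+1)^{-\rho_\beta}$, where $0<\rho_\lambda<\rho_\alpha<\rho_\beta\le1$. Exploration follows one of three schedules, with $\epsilon\in(0,1)$:
\begin{enumerate}
\item[(E1)] $\epsilon_k=\epsilon$;
\item[(E2)] $\epsilon_k=1/\log(k+3)$;
\item[(E3)] $\epsilon_k=\epsilon(k+1)^{-\rho_\epsilon}$, where $0<\rho_\epsilon<\rho_\lambda$ and $\kappa\rho_\epsilon<\rho_\alpha-\rho_\lambda$.
\end{enumerate}
\end{assumption}

Set $\rho_\epsilon=0$ under (E1) and (E2). The rates are governed by the positive numbers
\begin{equation}\label{eq:exponents}
d_*:=\min\Big\{\frac{\rho_\lambda}{2},\ \rho_\alpha-\rho_\lambda-\kappa\rho_\epsilon,\ [\rho_\epsilon],\ [1-\gamma]\Big\},
\qquad
d_o:=\min\Big\{d_*,\ \frac{\rho_\lambda-\rho_\epsilon}{2}\Big\}.
\end{equation}
The entry $[\rho_\epsilon]$ is present only under (E3), and the entry $[1-\gamma]$ only if $\rho_\beta=1$. Given $d>0$, put
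\[
\eta_k:=(k+1)^{-d}\ \text{ under (E1) and (E3)},\qquad \eta_k:=\epsilon_k\ \text{ under (E2)}.
\]

\subsection{Effective Stochastic Game Formulation}

Let $\epsilon_\infty:=\lim_k\epsilon_k$. In the \emph{effective game} of \citet{Donmez26}, each chosen action is independently replaced by a uniform one with probability $\epsilon_\infty$. Denote the mean rewards, kernel and Nash gap of this game by $\bar r^i_\epsilon$, $p_\epsilon$ and $\NG_\epsilon$. It is zero-sum or identical-interest whenever the original game is. Under (E2) and (E3), it \emph{is} the original game. The first part of the next statement is essentially their Proposition 1.

\begin{proposition}\label{prop:transfer}
Under (E1), $\NG(\pi_k)\le\NG_\epsilon(\mu_k)+2\epsilon r_{\max}/(1-\gamma)^2$. Under (E2) and (E3), $\|\pi_k-\mu_k\|=O(\epsilon_k)$ and $\NG(\pi_k)=\NG_\epsilon(\mu_k)+O(\epsilon_k)$.
\end{proposition}

\begin{proof}
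Subtracting the Bellman equations of two profiles gives
\begin{equation}\label{eq:lipschitz}
\|v^i_\pi-v^i_{\tilde\pi}\|\le\frac{r_{\max}}{(1-\gamma)^2}\max_s\sum_j\|\pi^j(s)-\tilde\pi^j(s)\|_1 .
\end{equation}
Under (E1), $\pi^i_k=(1-\epsilon)\mu^i_k+\epsilon\one/|\Ac^i|$. Every deviation is within $2\epsilon$, in $\ell_1$, of its perturbed version, which proves the first claim. Under (E2) and (E3), $\|\pi_{k+1}-\mu_{k+1}\|\le(1-\alpha_k)\|\pi_k-\mu_k\|+\alpha_k\epsilon_k$. Apply the elementary Lemma~\ref{lem:scalar}(i) below, and then \eqref{eq:lipschitz}.
\end{proof}

\subsection{Convergence Results}

In the following theorems, the kernel is arbitrary, all agents follow \eqref{eq:update}, and Assumption~\ref{as:step} holds. By Proposition~\ref{prop:track} below, the states visited infinitely often almost surely form a closed class $\Cl$. Gaps, norms and equilibria refer to this class. In a communicating game, $\Cl=\St$.

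\begin{theorem}[Zero-sum Stochastic Games]\label{thm:ZS}
Let the game be zero-sum, let $0<d<\min\{d_o,\rho_\beta-\rho_\alpha\}$, and put $m:=\max\{1,|\Ac^1|+|\Ac^2|-2\}$. Let $v^i_*$ be the minimax value of agent $i$ in the effective game. Almost surely,
\[
\NG_\epsilon(\mu_k)=O(\eta_k^{1/m})\qquad\text{and}\qquad\max_i\|v^i_k-v^i_*\|=O(\eta_k^{1/m}).
\]
\end{theorem}

\begin{theorem}[Identical-interest Stochastic Games]\label{thm:II}
Let the game be identical-interest, with any number of agents, and let $0<d<d_o$. Almost surely, there is an equilibrium value $v_*$ of the effective game such that
\[
\max_i\|v^i_k-v_*\|=O(\eta_k),\qquad
\NG_\epsilon(\mu_k)=O(\sqrt{\eta_k}),\qquad
\frac1k\sum_{j<k}\NG_\epsilon(\mu_j)=O(\eta_k).
\]
\end{theorem}

\begin{theorem}[Generic Identical-interest Stochastic Games]\label{thm:generic}
Fix $p$, $\gamma$ and $\epsilon_\infty$. For every common reward function $\bar r$ outside a Lebesgue-null set, $\mu_k$ almost surely converges to an equilibrium $\mu_*$ of the effective game. For $0<d<d_*$, almost surely,
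\[
\|\mu_k-\mu_*\|=O(\eta_k)\qquad\text{and}\qquad\NG_\epsilon(\mu_k)=O(\eta_k).
\]
\end{theorem}

Under (E1), Theorems~\ref{thm:ZS} and~\ref{thm:II} together with Proposition~\ref{prop:transfer} contain both theorems of \citet{Donmez26}. They add rates, and they dispense with Assumptions 2 and 3 of that paper and with square-summability of the steps.

Under (E2) and (E3) we have $\epsilon_k=O(\eta_k)$. Hence all three theorems hold with $\pi_k$ and $\NG$ in place of $\mu_k$ and $\NG_\epsilon$. In particular, \emph{$\NG(\pi_k)\to0$ almost surely in both classes}, and (E2) achieves this without any knowledge of the game.

To optimize the identical-interest rates, use (E3) with $\rho_\alpha<\rho_\beta<1$ close to $1$. The choice $\rho_\epsilon=\rho_\alpha/(4+\kappa)$ and $\rho_\lambda=3\rho_\epsilon$ gives $d_o=\rho_\alpha/(4+\kappa)$. For any prescribed $\nu>0$, a single tuning therefore yields
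\[
\NG(\pi_k)=O\big(k^{-\frac{1}{8+2\kappa}+\nu}\big)
\qquad\text{and}\qquad
\frac1k\sum_{j<k}\NG(\pi_j)=O\big(k^{-\frac{1}{4+\kappa}+\nu}\big).
\]
The choice $\rho_\epsilon=\rho_\alpha/(3+\kappa)$ and $\rho_\lambda=2\rho_\epsilon$ gives $d_*=\rho_\alpha/(3+\kappa)$. In almost every game, it yields
\[
\|\pi_k-\mu_*\|+\NG(\pi_k)=O\big(k^{-\frac{1}{3+\kappa}+\nu}\big).
\]

\section{Convergence Analysis}\label{sec:analysis}

By induction, $\pi^i_k(a\mid s)\ge\epsilon_k/|\Ac^i|$. Since $\lambda_k/\epsilon_k\to0$, all updates in \eqref{eq:update} are convex combinations after a deterministic time. As $\gamma<1$, the iterates are bounded by a deterministic constant. We will repeatedly use the following lemma.

\begin{lemma}\label{lem:scalar}
Let $\eta_k>0$ be nonincreasing, with $(k+1)^d\eta_k$ eventually nondecreasing for some $d>0$. Let $a_k=(k+1)^{-\rho}$ with $\rho\in(0,1]$. Let $c>0$, with $c>d$ if $\rho=1$. The inequalities below need only hold for large $k$.
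\begin{enumerate}
\item[(i)] If $z_{k+1}\le(1-ca_k)z_k+Ca_k\eta_k$, then $z_k\le C'\eta_k$ for some $C'$.
\item[(ii)] If $u_k\to0$ and $u_{k+1}\ge u_k+a_k(c|u_k|-C\eta_k)$, then $u_k=O(\eta_k)$.
\item[(iii)] Suppose that $e_k\ge0$, $|e_{k+1}-e_k|\le Ca_k$ and $u_{k+1}\ge u_k+a_k(ce_k-C\eta_k)$. If $u_k=O(\zeta_k)$ with $\zeta_k$ nonincreasing, then $e_k=O(\eta_k+\sqrt{\zeta_k})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For some $c'<c$ and all large $k$, we have $\eta_{k+1}\ge(1-\frac{d}{k+1})\eta_k\ge(1-c'a_k)\eta_k$. So the bound $z_k\le C'\eta_k$ propagates once $C'(c-c')\ge C$.

(ii) Part (i) applies to $-u_k$. If $cu_k>C\eta_k$ at some large $k$, then the sequence increases from that time on, which contradicts $u_k\to0$.

(iii) Suppose $e_k>4C\eta_k/c$. Let $l$ be the first index with $\sum_{j=k}^{l-1}a_j\ge e_k/(2C)$. Then $e_j\ge e_k/2$ for $k\le j<l$. Hence $ce_k^2/(8C)\le u_l-u_k=O(\zeta_k)$.
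\end{proof}

\subsection{Tracking and Mismatch Errors}

Define the stage payoffs and the tracking error by
\[
Q^i_v(s,a):=\bar r^i(s,a)+\gamma\sum_{s'}p(s'\mid s,a)v(s'),\qquad
D^i_k(s,a^i):=q^i_k(s,a^i)-Q^i_{v^i_k}\big(s,a^i,\pi^{-i}_k(s)\big).
\]
The next proposition is the only probabilistic step in the proofs.

\begin{proposition}\label{prop:track}
Almost surely, the play enters a closed class $\Cl$ and visits each of its states infinitely often. Moreover, for all $i$, $s\in\Cl$ and $a\in\Ac^i$, we have $D^i_k(s,a)=O(k^{-d})$ for every $d<d_o$. If $\liminf_k\pi^i_k(a\mid s)>0$, this holds for every $d<d_*$.
\end{proposition}

\begin{proof}
The constants in this proof are deterministic. Since $\kappa\rho_\epsilon<1$, we have $\sum_k\epsilon_k^\kappa=\infty$. Definition~\ref{def:depth}(a), applied to successive blocks of $|\St|$ stages, shows that a closed class is entered almost surely.

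Fix a closed class $\Cl$, a state $s\in\Cl$, an agent $i$ and an action $a$, and drop them from the notation. Let $\Fi_j$ be the history just before the actions of stage $j$ are drawn. Put $I_j:=\ind{(s_j,a^i_j)=(s,a)}$ and
\[
\omega_j:=\frac{\lambda_jI_j}{\pi^i_j(a\mid s)},\qquad
\xi_j:=I_j\Big(r^i_j+\gamma v^i_j(s_{j+1})-Q^i_{v^i_j}\big(s,a,\pi^{-i}_j(s)\big)\Big).
\]
Then $|\xi_j|\le B$ for a constant $B$, and $\E[\xi_j\mid\Fi_j,a^i_j]=0$. The tracked quantity moves by $O(\alpha_j)$ per stage, so
\[
D_{j+1}=(1-\omega_j)D_j+\omega_j\xi_j+O(\alpha_j).
\]
Let $\rho:=\rho_\lambda+\kappa\rho_\epsilon$ and $0<\nu<1-\rho$. For large $k$, set $\ell:=\lceil k^{\rho+\nu}\rceil$ and $k':=k-\ell\ge k/2$. Define $N_{k'}=0$ and $N_{j+1}=(1-\omega_j)N_j+\omega_j\xi_j$. Then
\begin{equation}\label{eq:threeterms}
|D_k|\le C\exp\Big(-\sum_{j=k'}^{k-1}\omega_j\Big)+|N_k|+C\ell\alpha_{k'} .
\end{equation}

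For the first term, split $[k',k)$ into blocks of $|\St|$ stages, discarding a remainder. The sum $Z$ of the $\omega_j$ over a block lies in $[0,1]$, so $e^{-Z}\le1-Z/2$. We have $\E[\omega_j\mid\Fi_j]=\lambda_j\ind{s_j=s}$. On $\{s_{k'}\in\Cl\}$, Definition~\ref{def:depth}(b) shows that the mean of $Z$, given the history at the start of its block, is at least $c\lambda_k\epsilon_k^\kappa$. For large $k$, it follows that
\[
\E\Big[\ind{s_{k'}\in\Cl}\exp\Big(-\sum_{j=k'}^{k-1}\omega_j\Big)\Big]\le\exp(-c\ell\lambda_k\epsilon_k^\kappa)\le\exp(-k^{\nu/2}).
\]
By the Markov inequality and the Borel--Cantelli lemma, the first term is almost surely $O(1/k)$ when the play enters $\Cl$. In particular, $s$ is then visited infinitely often.

For the second term, note that $\omega_j\le W:=2|\Ac^i|\lambda_k/\epsilon_k$ on $[k',k)$. With $\theta=\pm W^{-1/2}$, Hoeffding's lemma and convexity give
\[
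\E[e^{\theta N_{j+1}}\mid\Fi_j,a^i_j]\le\exp\big((1-\omega_j)\theta N_j+\omega_jB^2/2\big)\le e^{\theta N_j}+e^{B^2/2}.
\]
Thus $\E[e^{\theta N_k}]\le Ck$, and $|N_k|>3\sqrt W\log k$ has probability $O(k^{-2})$. By Borel--Cantelli and \eqref{eq:threeterms}, almost surely when the play enters $\Cl$,
\[
D_k=O\big(k^{\nu-(\rho_\lambda-\rho_\epsilon)/2}+k^{\nu-(\rho_\alpha-\rho)}\big).
\]
Letting $\nu\downarrow0$ along a sequence proves the claim for $d<d_o$.

For the last claim, fix a rational $c_0>0$. Replace $\omega_j$ by $\omega_j\ind{\pi^i_j(a\mid s)\ge c_0}$ in the definition of $N$. The same estimate now holds with $W=2\lambda_k/c_0$. If $\liminf_j\pi^i_j(a\mid s)>c_0$, the replacement changes nothing for large $k$.
\end{proof}

From now on, we fix a sample path on which Proposition~\ref{prop:track} holds, take $0<d<d_o$, and restrict all vectors to $\Cl$. The stage payoffs of the effective game are
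\[
f^i_s(x,v):=\bar r^i_\epsilon(s,x)+\gamma\sum_{s'}p_\epsilon(s'\mid s,x)v(s'),\qquad x\in X.
\]
Under each schedule, $\pi^i_k=(1-\epsilon_\infty)\mu^i_k+\epsilon_\infty\one/|\Ac^i|+O(\eta_k)$. Up to a term independent of $a$, the payoff $f^i_s(a,\mu^{-i}_k(s),v^i_k)$ therefore equals $(1-\epsilon_\infty)q^i_k(s,a)+O(\eta_k)$. Similarly, $\pi^i_k(s)^Tq^i_k(s,\cdot)=f^i_s(\mu_k(s),v^i_k)+O(\eta_k)$. We obtain
\begin{subequations}\label{eq:reduced}
\begin{align}
&f^i_s\big(b^i_k(s),\mu^{-i}_k(s),v^i_k\big)\ge\max_{a}f^i_s\big(a,\mu^{-i}_k(s),v^i_k\big)-C\eta_k,\label{eq:greedy}\\
&v^i_{k+1}(s)=v^i_k(s)+\beta_k\big(f^i_s(\mu_k(s),v^i_k)-v^i_k(s)+O(\eta_k)\big).\label{eq:slow}
\end{align}
\end{subequations}

Let the mismatch $\Delta_k$ be $v^1_k+v^2_k$ in a zero-sum game, and $v^i_k-v^1_k$ in an identical-interest game. The rewards cancel in \eqref{eq:slow}, leaving
\[
\|\Delta_{k+1}\|\le(1-(1-\gamma)\beta_k)\|\Delta_k\|+C\beta_k\eta_k .
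\]
By Lemma~\ref{lem:scalar}(i), $\Delta_k=O(\eta_k)$. It is therefore enough to study $v_k:=v^1_k$ and $f_s:=f^1_s$. Every $b^i_k(s)$ is a $C\eta_k$-best response in the single stage game $f_s(\cdot,v_k)$, where agent 2 minimizes in the zero-sum case.

Define
\[
F_k(s):=f_s(\mu_k(s),v_k),\qquad Y_k:=F_k-v_k .
\]
Let $G_k$ be the sum, over states and agents, of the largest gain from a unilateral deviation from $\mu_k(s)$ in $f_s(\cdot,v_k)$. The evaluation operator of $\mu_k$ moves $v_k$ by $\|Y_k\|$. Each agent's optimal Bellman operator against $\mu^{-i}_k$ moves it by at most $\|Y_k\|+G_k$. These operators are $\gamma$-contractions, so
\begin{equation}\label{eq:gapbound}
\NG_\epsilon(\mu_k)\le\frac{2\|Y_k\|+G_k}{1-\gamma}.
\end{equation}

\subsection{Proof for Two-agent Zero-sum Stochastic Games}

We need a version of Robinson's argument with weights and inexact responses.

\begin{lemma}\label{lem:robinson}
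Let $A$ be an $m_1\times m_2$ matrix with entries in $[-1,1]$, let $m=\max\{1,m_1+m_2-2\}$, and let $0<\delta\le T$. Suppose that, for $0\le j<J$,
\[
U_{j+1}=U_j+\sigma_jA(\cdot,b_j),\qquad V_{j+1}=V_j+\sigma_jA(a_j,\cdot)^T,
\]
where $0<\sigma_j\le\delta$, $\sum_j\sigma_j\le T$, $U_j(a_j)\ge\max U_j-\delta$ and $V_j(b_j)\le\min V_j+\delta$. Then $\Gamma_j:=\max U_j-\min V_j$ satisfies
\[
\Gamma_J\le\Gamma_0+C_m\delta^{1/m}T^{1-1/m},
\]
where $C_m$ depends only on $m$.
\end{lemma}

\begin{proof}
For a $1\times1$ matrix, $\Gamma_j$ is constant. We use induction on $m_1+m_2\ge3$. Put $\ell:=\delta^{1/m}T^{1-1/m}\in[\delta,T]$. Cut $[0,J]$ greedily into blocks that share endpoints and have total weight at most $\ell$. There are at most $3T/\ell$ blocks. Call row $a$ \emph{active} at $j$ if $U_j(a)\ge\max U_j-\delta$, and column $b$ active if $V_j(b)\le\min V_j+\delta$. Call a block \emph{full} if every row and column is active at some index in it.

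At the end $j$ of a full block, both $\max U_j-\min U_j$ and $\max V_j-\min V_j$ are at most $\delta+2\ell$. Let $x$ and $y$ be the weighted empirical distributions of the rows and columns played before $j$. Then
\[
\min U_j-\max V_j\le x^TU_j-y^TV_j=x^TU_0-y^TV_0\le\Gamma_0 .
\]
Hence $\Gamma_j\le\Gamma_0+6\ell$.

In a block that is not full, delete a row or column that is never active. This affects neither the hypotheses nor $\Gamma$ on that block. If $m=1$, then $\Gamma$ is constant there. Otherwise, by induction, it grows by at most $C_{m-1}\ell(\delta/\ell)^{1/(m-1)}=C_{m-1}\ell^2/T$. Sum over the blocks after the last full one, or over all blocks if none is full. This proves the claim with $C_m=6+3C_{m-1}$ and $C_0=0$.
\end{proof}

Fix a state $s$ and a large $k$. Put $t_k=1$ and $t_{j+1}=t_j/(1-\alpha_j)$, and let $l$ be the first index with $t_l\ge2$. Then $t_l\le3$. The weights $\sigma_j:=t_{j+1}-t_j$ lie in $[\alpha_j,3\alpha_j]$ and sum to at most $2$, and
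\[
t_{j+1}\mu^i_{j+1}(s)=t_j\mu^i_j(s)+\sigma_jb^i_j(s).
\]
For $k\le j\le l$, we have $\|v_j-v_k\|\le C\beta_k/\alpha_k\le C\eta_k$, because $d<\rho_\beta-\rho_\alpha$. Take $A:=f_s(\cdot,v_k)$, $U_j:=t_jA\mu^2_j(s)$ and $V_j:=t_jA^T\mu^1_j(s)$. After scaling $A$ by a constant, Lemma~\ref{lem:robinson} applies with $\delta=C\eta_k$ and $T=2$. The duality gap of $\mu_j(s)$ in $A$ is $\Gamma_j/t_j$. Summing over states gives
\[
G_j\le G_k/t_j+C\eta_k^{1/m}\qquad(k\le j\le l).
\]
Since $\rho_\alpha<1$, we have $l/k\to1$ and so $\eta_l/\eta_k\to1$. As $t_l\ge2$, iterating over consecutive windows yields $G_k=O(\eta_k^{1/m})$.

Finally, $F_k(s)$ is within $G_k$ of the value of the matrix game $f_s(\cdot,v_k)$. Shapley's operator is a $\gamma$-contraction with fixed point $v^1_*$, so $\|F_k-v^1_*\|\le\gamma\|v_k-v^1_*\|+G_k$. By \eqref{eq:slow} and Lemma~\ref{lem:scalar}(i), $\|v_k-v^1_*\|=O(\eta_k^{1/m})$. The same bound follows for $\|Y_k\|$, and \eqref{eq:gapbound} gives Theorem~\ref{thm:ZS}.\qed

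\subsection{Proof for Multi-agent Identical-interest Stochastic Games}\label{sec:II}

For a common payoff $h\in\Real^{\Ac}$ and a profile $x\in X$, define the regrets and the stage gap by
\[
R^i(a):=\max_{a'}h(a',x^{-i})-h(a,x^{-i}),\qquad g(h,x):=\sum_{i}\sum_{a\in\Ac^i}x^i(a)R^i(a).
\]
Thus $G_k=\sum_sg(f_s(\cdot,v_k),\mu_k(s))$. Along a differentiable curve $(h,x)$ with $x\in X$, we have $\sum_a\dot x^i(a)=0$, and therefore
\begin{equation}\label{eq:derivative}
\frac{d}{d\sigma}h(x)=\dot h(x)-\sum_{i,a}R^i(a)\,\dot x^i(a).
\end{equation}
Since $\alpha_k=O(\eta_k)$, a first-order expansion gives, uniformly over bounded sets of $h$,
\begin{equation}\label{eq:ascent}
h(\mu_{k+1}(s))\ge h(\mu_k(s))+\alpha_k\big(g(h,\mu_k(s))-C\eta_k-2n\|h-f_s(\cdot,v_k)\|\big).
\end{equation}
Taking $h=f_s(\cdot,v_k)$ and using \eqref{eq:slow}, we obtain
\begin{equation}\label{eq:Fascent}
\one^TF_{k+1}\ge\one^TF_k+\alpha_k(G_k-C\eta_k)-C\beta_k\|Y_k\| .
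\end{equation}
The errors $\alpha_k\eta_k$ need not be summable, and they can be much larger than $\beta_k$. Adding them up would then overwhelm the progress of the slow critic. We use the polynomial structure of the payoffs to show that they cannot accumulate.

We rely on the following standard facts about semialgebraic sets \citep{BCR98,Dries98}.
\begin{enumerate}
\item[(S1)] Sets defined by first-order formulas in polynomial inequalities are semialgebraic. Each semialgebraic set is a finite union of connected $C^1$ manifolds.
\item[(S2)] For any order of the coordinates, a bounded semialgebraic set is a finite union of cylindrical cells. In a cell, each coordinate either equals a continuous semialgebraic function of the preceding coordinates, or ranges over the open interval between two such functions.
\item[(S3)] For a semialgebraic family of functions on $[0,1]$, there is $N$ such that, for each member, $[0,1]$ splits into at most $N$ intervals on whose interiors that member is $C^1$ and monotone.
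\item[(S4)] As $\delta\downarrow0$, a semialgebraic function of $\delta$ is either eventually zero or asymptotic to a nonzero multiple of a power of $\delta$.
\item[(S5)] Every point in the closure of a semialgebraic set is the value at $\sigma=0$ of an analytic curve that lies in the set for small $\sigma>0$.
\item[(S6)] Semialgebraic maps do not increase dimension, and finite-to-one ones preserve it. A semialgebraic subset of $\Real^N$ is null if and only if its dimension is less than $N$.
\end{enumerate}

\subsubsection{Lower Bound Formulation}

The key estimate concerns a sequence that can lose payoff only at approximate equilibria of an increasing family of games. The bound does not depend on the length of the sequence.

\begin{proposition}\label{prop:descent}
For each $M>0$ there is a constant $C_M$, depending only on $M$ and the action sets, with the following property. Let $h_0,h_1\in\Real^{\Ac}$ have norm at most $M$, with $h_0\le h_1$ entrywise, and put $h_t:=(1-t)h_0+th_1$. Let $\delta>0$, $0\le t_0\le\dots\le t_J\le1$, $x_0,\dots,x_J\in X$ and $w_j:=h_{t_j}(x_j)$. Suppose that for all $j<J$,
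\[
w_{j+1}\ge w_j-\delta,\qquad\text{and}\qquad w_{j+1}\ge w_j\ \text{ whenever }\ g(h_{t_j},x_j)>\delta .
\]
Then $w_J\ge w_0-C_M\delta$.
\end{proposition}

\begin{proof}
We may assume $\delta\le M$. Consider all tuples $(h_0,h_1,\delta,t,x)$ with $h_0,h_1$ as above, $\delta\in(0,M]$, $t\in[0,1]$, $x\in X$ and $g(h_t,x)\le\delta$. Using this order of coordinates, decompose this set into $N_0$ cells by (S2). Call the section of a cell at fixed $(h_0,h_1,\delta)$ a \emph{piece}. Define
\[
\psi(\delta):=\sup\{h_t(x)-h_{t'}(x')\},
\]
where the supremum is over all $h_0,h_1$ and all pairs $(t,x),(t',x')$ in a common piece with $t\le t'$. We first show that $\psi(\delta)\le C\delta$.

Describe a point of a piece by the relative position, in $(0,1)$, of each coordinate that ranges over an interval. Interpolate these positions linearly between $(t,x)$ and $(t',x')$. This gives a continuous path in the piece along which the coordinate $t$ is affine, and hence nondecreasing. These paths form a semialgebraic family. By (S3), each coordinate of each path has at most $N$ intervals of $C^1$ monotonicity, with $N$ independent of the parameters and the endpoints.

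Along such a path, the first term of \eqref{eq:derivative} is nonnegative. Since $g\le\delta$, we also have $R^i(a)\le\min\{2M,\delta/x^i(a)\}$. Integrating over the intervals of monotonicity gives
\[
\psi(\delta)\le N\sum_i|\Ac^i|\int_0^1\min\Big\{2M,\frac\delta z\Big\}\,dz=N\sum_i|\Ac^i|\;\delta\Big(1+\log\frac{2M}\delta\Big).
\]
The function $\psi(\delta)/\delta$ is nonnegative, is semialgebraic by (S1), and grows at most logarithmically as $\delta\downarrow0$. By (S4), it is bounded.

Now suppose $w_J<w_0$. For each level $y\in(w_J,w_0]$, let $j(y)$ be the first index $j$ with $w_{j+1}<y$. Then $y\le w_{j(y)}<y+\delta$. This step is a strict decrease, so $(t_{j(y)},x_{j(y)})$ lies in some piece, to which we assign $y$. If $y>y'$ are assigned to the same piece, then $j(y)\le j(y')$, and so
\[
y-y'-\delta<w_{j(y)}-w_{j(y')}\le\psi(\delta).
\]
Thus $(w_J,w_0]$ is covered by $N_0$ sets of diameter at most $\psi(\delta)+\delta$, which proves the claim.
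\end{proof}

We now build a function that increases, up to a small error, on the timescale of the slow critic. Let $S:=|\Cl|$, $Y_k^-:=\max\{0,-\min_sY_k(s)\}$, and
\[
L_k:=\one^Tv_k-\frac{S+1}{1-\gamma}\,Y^-_k+\frac1{8S}\,\one^TY_k .
\]
The last term compensates for the deviation of the path of $v_k$ from a straight line.

\begin{proposition}\label{prop:lyapunov}
There is $\tau_0\in(0,1]$ such that, for all $k<l$ with $\tau:=\sum_{j=k}^{l-1}\beta_j\le\tau_0$,
\[
L_l\ge L_k+\frac\tau2\max_{k\le j\le l}\|Y_j\|-C\eta_k .
\]
\end{proposition}

\begin{proof}
Assume $\tau\le1$. The constants below do not depend on $\tau$. Put
\[
t_j:=\beta_k+\dots+\beta_{j-1},\qquad\Omega:=\max_{k\le j\le l}\|Y_j-Y_k\|,\qquad e:=\eta_k+\tau\Omega .
\]
By \eqref{eq:slow},
\begin{equation}\label{eq:line}
\|v_j-v_k-t_jY_k\|\le Ce\qquad(k\le j\le l).
\end{equation}
Fix $s$. The payoffs $h_t:=f_s(\cdot,v_k+tY_k)-\gamma t\min Y_k$, for $t\in[0,1]$, are uniformly bounded, affine in $t$, and entrywise nondecreasing in $t$. Let $w_j:=h_{t_j}(\mu_j(s))$. Apply \eqref{eq:ascent} to $f_s(\cdot,v_k+t_jY_k)$, which differs from $h_{t_j}$ by a constant. With \eqref{eq:line}, this gives
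\[
w_{j+1}\ge h_{t_j}(\mu_{j+1}(s))\ge w_j+\alpha_j\big(g(h_{t_j},\mu_j(s))-Ce\big).
\]
Proposition~\ref{prop:descent}, with $\delta=Ce$, yields $w_{j'}\ge w_j-Ce$ for all $k\le j\le j'\le l$. By \eqref{eq:line}, it follows that
\begin{equation}\label{eq:Ylower}
Y_{j'}(s)-Y_j(s)\ge(t_{j'}-t_j)\big(\gamma\min Y_k-Y_k(s)\big)-Ce .
\end{equation}

We estimate the three terms of $L$ in turn. First, $\one^TY_k\ge\|Y_k\|-(S+1)Y_k^-$, so \eqref{eq:line} gives
\[
\one^Tv_l-\one^Tv_k\ge\tau\|Y_k\|-(S+1)\tau Y^-_k-Ce .
\]
Second, \eqref{eq:Ylower} gives $Y_l(s)\ge(1-\tau)Y_k(s)+\tau\gamma\min Y_k-Ce$, and hence
\[
Y^-_l-Y^-_k\le-(1-\gamma)\tau Y^-_k+Ce .
\]
Third, every increment in \eqref{eq:Ylower} is at least $-B$, where $B:=2\tau\|Y_k\|+Ce$. Using this on $[k,j]$, $[j,l]$ and $[k,l]$ gives $|Y_j(s)-Y_k(s)|\le Y_l(s)-Y_k(s)+2B$. Summing over $s$, we get
\[
\one^TY_l-\one^TY_k\ge\Omega-4S\tau\|Y_k\|-Ce .
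\]
Together, the three estimates give
\[
L_l-L_k\ge\frac\tau2\|Y_k\|+\Big(\frac1{8S}-C\tau\Big)\Omega-C\eta_k .
\]
For small $\tau_0$, the coefficient of $\Omega$ is at least $\tau/2$. Since $\|Y_j\|\le\|Y_k\|+\Omega$, the claim follows.
\end{proof}

\subsubsection{Limit Characterization}

\begin{lemma}\label{lem:finite}
The set $\Val$ of equilibrium values of an identical-interest stochastic game is finite.
\end{lemma}

\begin{proof}
By the one-stage deviation principle, $\mu$ is an equilibrium with value $v$ exactly when $v(s)=f_s(\mu(s),v)$ and $g(f_s(\cdot,v),\mu(s))=0$ for all $s$. By (S1), these pairs form finitely many connected $C^1$ manifolds on each of which the supports are constant. Along a $C^1$ curve in one of them, the sum in \eqref{eq:derivative} vanishes. Thus $\dot v(s)=\gamma\sum_{s'}p_\epsilon(s'\mid s,\mu(s))\dot v(s')$ for all $s$, which forces $\dot v=0$.
\end{proof}

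We next use a level-crossing argument that is familiar from stochastic approximation \citep{Benaim05}. Split the large times into consecutive windows $[k_r,k_{r+1}]$, on each of which $\tau_0/2\le\sum_j\beta_j\le\tau_0$. Let $y_r$ be the maximum of $\|Y_j\|$ over window $r$. Proposition~\ref{prop:lyapunov} gives
\begin{equation}\label{eq:windows}
L_{k_{r+1}}\ge L_{k_r}+\tau_0y_r/4-C\eta_{k_r}.
\end{equation}
The sum of the $\alpha_j$ over window $r$ tends to infinity, because $\beta_j/\alpha_j\to0$. Summing \eqref{eq:Fascent} over the window therefore shows that it contains an index $j_r$ with $G_{j_r}\to0$. Also, $\|v_j-v_{k_r}\|\le y_r+C\eta_{k_r}$ throughout the window.

Suppose that $y_r\to0$ along a subsequence. Along it, every limit point of $(\mu_{j_r},v_{j_r})$ is an equilibrium together with its value. Hence, along this subsequence, $v_{k_r}$ approaches $\Val$ and $L_{k_r}$ approaches the finite set $\Lambda:=\{\one^Tv:v\in\Val\}$.

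Let $I$ be a compact interval of positive length that is disjoint from $\Lambda$. By the previous paragraph, $y_r$ is bounded away from zero over the large $r$ with $L_{k_r}\in I$. By \eqref{eq:windows}, every sufficiently late step from $I$ is then upward. The downward steps have size at most $C\eta_{k_r}\to0$, so $I$ is crossed downward only finitely often. Since $\Lambda$ is finite and $I$ is arbitrary, the bounded sequence $L_{k_r}$ converges.

Now \eqref{eq:windows} gives $y_r\to0$ along the whole sequence. Thus $Y_k\to0$ and $v_k$ approaches $\Val$. As $\Val$ is finite and $v_{k+1}-v_k\to0$, there is $v_*\in\Val$ with
\begin{equation}\label{eq:limit}
v_k\to v_*\qquad\text{and}\qquad F_k\to v_* .
\end{equation}

\subsubsection{Rate Characterization}

There is no global contraction in identical-interest games. The following inequality, of {\L}ojasiewicz type, provides a local substitute.

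\begin{proposition}\label{prop:envelope}
Let $h_*\in\Real^{\Ac}$, $w_*\in\Real$ and $\theta>1$. There is $C$ such that
\[
|h(x)-w_*|\le\theta\|h-h_*\|+Cg(h,x)
\]
for all $h\in\Real^{\Ac}$ and $x\in X$ with $\|h-h_*\|+|h(x)-w_*|$ sufficiently small.
\end{proposition}

\begin{proof}
Suppose not. Then the semialgebraic set
\[
\big\{(h,x,z):\ x\in X,\ z>0,\ z\big(|h(x)-w_*|-\theta\|h-h_*\|\big)>g(h,x)\big\}
\]
has a point $(h_*,x_*,0)$ in its closure with $h_*(x_*)=w_*$. Take an analytic curve from this point, as in (S5). Along it, $h(x)-w_*\sim w\sigma^N$ for some $w\ne0$ and some integer $N\ge1$.

Since $z\to0$, we have $g(h,x)=o(\sigma^N)$. Since $\theta\|h-h_*\|<|h(x)-w_*|$, analyticity gives $\|\dot h\|\le(N|w|/\theta+o(1))\sigma^{N-1}$. Each $x^i(a)$ is analytic and nonnegative, so $\sigma|\dot x^i(a)|\le Cx^i(a)$ for small $\sigma>0$. Now \eqref{eq:derivative} yields
\[
(N|w|+o(1))\sigma^{N-1}\le\|\dot h\|+Cg(h,x)/\sigma\le(N|w|/\theta+o(1))\sigma^{N-1},
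\]
which contradicts $\theta>1$.
\end{proof}

Choose $\theta>1$ so that $\gamma':=\theta\gamma<1$, and so that $d<1-\gamma'$ if $\rho_\beta=1$. Put
\[
z_k:=\|v_k-v_*\|,\qquad u_k:=\one^T(F_k-v_*).
\]
Both tend to zero by \eqref{eq:limit}. Apply Proposition~\ref{prop:envelope} with $h_*=f_s(\cdot,v_*)$, $w_*=v_*(s)$ and $h=f_s(\cdot,v_k)$. For some $C_1$ and all large $k$, we obtain $\|F_k-v_*\|\le\gamma'z_k+C_1G_k$. In particular,
\begin{equation}\label{eq:uY}
|u_k|+\|Y_k\|\le C(z_k+G_k).
\end{equation}
For large $k$, \eqref{eq:slow} and \eqref{eq:Fascent} now give
\begin{align}
z_{k+1}&\le(1-(1-\gamma')\beta_k)z_k+C_1\beta_kG_k+C\beta_k\eta_k,\label{eq:z}\\
u_{k+1}&\ge u_k+\alpha_kG_k/2-C\alpha_k\eta_k-C\beta_kz_k.\label{eq:u}
\end{align}

To combine these, let $\varrho_k:=\beta_k/\alpha_k$ and $W_k:=2(C_1+1)\varrho_{k-1}u_k-z_k$. We have $\varrho_k\to0$ and $|\varrho_k-\varrho_{k-1}|=O(\varrho_k/k)=o(\beta_k)$. Hence \eqref{eq:uY}--\eqref{eq:u} imply
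\[
W_{k+1}-W_k\ge\beta_k\big((1-\gamma'-o(1))(z_k+G_k)-C\eta_k\big).
\]
Also $W_k\to0$ and $|W_k|\le(1+o(1))(z_k+G_k)$. Lemma~\ref{lem:scalar}(ii), with $a_k=\beta_k$, gives $W_k=O(\eta_k)$. Therefore
\begin{equation}\label{eq:zu}
z_k\le C\eta_k+o(1)|u_k| .
\end{equation}
Together with \eqref{eq:uY}, this shows that $z_k+|u_k|+\|Y_k\|\le C(\eta_k+G_k)$. For large $k$, \eqref{eq:u} then becomes
\begin{equation}\label{eq:final}
u_{k+1}\ge u_k+\alpha_k(G_k/4-C\eta_k)\ge u_k+\alpha_k(c|u_k|-C\eta_k).
\end{equation}
Lemma~\ref{lem:scalar}(ii), now with $a_k=\alpha_k$, gives $u_k=O(\eta_k)$. By \eqref{eq:zu}, $z_k=O(\eta_k)$. Since $|G_{k+1}-G_k|\le C\alpha_k$, Lemma~\ref{lem:scalar}(iii) gives $G_k=O(\sqrt{\eta_k})$.

For the time average, sum the first inequality in \eqref{eq:final} over $[k,2k)$. On this range $\alpha_j\ge\alpha_k/2$, and $k\alpha_k\to\infty$, so $\sum_{j=k}^{2k-1}G_j=O(k\eta_k)$. Since $d<1$, summing over dyadic ranges gives $\sum_{j<k}G_j=O(k\eta_k)$. Finally, \eqref{eq:gapbound} gives $\NG_\epsilon(\mu_k)\le C(\eta_k+G_k)$, and Theorem~\ref{thm:II} follows.\qed

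\subsection{Proof for Generic Identical-interest Stochastic Games}

Call $h\in\Real^{\Ac}$ \emph{regular} if each of its equilibria $x$ has two properties. First, every unused action is strictly suboptimal. Second, the restriction of $h$ to the smallest face of $X$ containing $x$ has a nonsingular Hessian at $x$, a condition that is vacuous at a vertex. The equilibria of a regular $h$ are isolated, and hence finite in number.

Almost every $h$ is regular; compare \citet{Swenson20}. To verify this, fix $h$ and add $\sum_ic^i(a^i)$ to it. On a given face, Sard's theorem makes all critical points nondegenerate, and so countable, for almost all coefficients of the actions in that face. At each of these points, an action outside the face is tied for only one value of its own coefficient. By Fubini's theorem, the irregular payoffs form a null set. This set is semialgebraic, so its dimension is less than $|\Ac|$.

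For each closed class $\Cl$, consider the tuples $(h_s,v(s))_{s\in\Cl}$ in which every $v(s)$ is an equilibrium payoff of $h_s$ and some $h_s$ is irregular. By Lemma~\ref{lem:finite}, with one state and $\gamma=0$, their projection onto $(h_s)_s$ is finite-to-one. By (S6), they form a set of dimension less than $|\Cl||\Ac|$. Its image under the map
\[
(h,v)\mapsto\Big(h_s(a)-\gamma\sum_{s'}p_\epsilon(s'\mid s,a)v(s')\Big)_{s,a}
\]
is therefore null. The map $\bar r\mapsto\bar r_\epsilon$ is a linear isomorphism, because $\epsilon_\infty<1$. So for almost every $\bar r$, the payoff $f_s(\cdot,v_*)$ is regular for every closed class, every state $s$ in it, and every equilibrium value $v_*$. Fix such an $\bar r$.

Since $G_k\to0$ and $v_k\to v_*$, the sequence $\mu_k(s)$ approaches the finite set of equilibria of $f_s(\cdot,v_*)$. Its steps vanish, so it has a limit $\mu_*(s)$. By \eqref{eq:limit}, $\mu_*$ is an equilibrium with value $v_*$. The actions unused by $\mu_*$ are strictly suboptimal. For large $k$, they are therefore neither greedy nor maximizers in \eqref{eq:greedy}. Their total mass $\zeta_k$ under $\mu_k$ is $O(\prod_{1\le j<k}(1-\alpha_j))$, which decays faster than any power of $k$.

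We claim that \eqref{eq:reduced} now holds for every $d<d_*$. Under (E1) and (E2), we have $d_*=d_o$. Under (E3), the sharper part of Proposition~\ref{prop:track} applies to the used actions, and only these matter in \eqref{eq:greedy}. The unused actions have mass $O(\epsilon_k)$ under $\pi_k$, so their errors contribute $O(\eta_k)$ to \eqref{eq:slow}. This proves the claim. The mismatch estimate and Section~\ref{sec:II} used only \eqref{eq:reduced} and $d<d_*$. They therefore give $\|v^i_k-v_*\|=O(\eta_k)$ for every such $d$.

Fix $s$, and put $h_*:=f_s(\cdot,v_*)$, $e_k:=\|\mu_k(s)-\mu_*(s)\|$ and $\phi_k:=h_*(\mu_k(s))-v_*(s)$. For $x$ near $\mu_*(s)$ in its face, $g(h_*,x)$ is at least a constant times the norm of the gradient of $h_*$ along the face. That gradient vanishes at $\mu_*(s)$, and the Hessian is nonsingular there. Since $\mu_k(s)$ is within $O(\zeta_k)$ of the face, for large $k$ we have
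\[
g(h_*,\mu_k(s))\ge ce_k-C\zeta_k,\qquad|\phi_k|\le C(e_k^2+\zeta_k).
\]
By \eqref{eq:ascent},
\begin{equation}\label{eq:phi}
\phi_{k+1}\ge\phi_k+\alpha_k(ce_k-C\eta_k)\ge\phi_k+\alpha_k\big(c'\sqrt{|\phi_k|}-C'\eta_k\big).
\end{equation}

Let $K:=(2C'/c')^2$. Since $\phi_k\to0$, for large $k$ the inequality $|\phi_k|\ge K\eta_k^2$ implies $\phi_{k+1}\ge\phi_k+\alpha_k|\phi_k|$. There are three cases.
\begin{itemize}
\item If $\phi_k\ge K\eta_k^2$, then the sequence increases forever, which is impossible.
\item If $\phi_k\le-K\eta_k^2$, then $-\phi_{k+1}/\eta_{k+1}^2\le-\phi_k/\eta_k^2$, because $\eta_{k+1}^2\ge(1-\alpha_k)\eta_k^2$ for large $k$.
\item Otherwise, $-\phi_{k+1}\le K\eta_k^2+C'\alpha_k\eta_k\le C\eta_{k+1}^2$.
\end{itemize}
Hence $\phi_k=O(\eta_k^2)$. Lemma~\ref{lem:scalar}(iii) and \eqref{eq:phi} give $e_k=O(\eta_k)$. The Nash gap is Lipschitz by \eqref{eq:lipschitz}, and Theorem~\ref{thm:generic} follows.\qed

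\section{Illustrative Examples}\label{sec:examples}

\textit{A combination lock.} Let $\St=\{1,\dots,N\}$ with $N\ge2$. At each state $s<N$, one joint action leads to $s+1$. All other transitions lead to state $1$. A profile that never plays the right action stays at state $1$, so both positivity and uniform hitting-time assumptions fail. The game is nevertheless communicating. For any zero-sum or identical-interest rewards, our theorems give a vanishing Nash gap at every state under (E2). Under (E3), with $\kappa=n(N-1)$, the rate is polynomial.

\textit{The size of the mismatch.} Take two agents, one state, one action each, and $\gamma>0$. Let all rewards be independent uniform signs, so that $\bar r=0$. The dynamics are linear, and
\[
v^1_k-v^2_k=\sum_{j<k}c_{k,j}(r^1_j-r^2_j)
\]
with deterministic coefficients. Their sum is the estimate produced by the constant reward $1$, which tends to $1/(1-\gamma)$ by Theorem~\ref{thm:II}. By the Cauchy--Schwarz inequality, $\sum_jc_{k,j}^2\ge c/k$ for large $k$. The Paley--Zygmund inequality then shows that $|v^1_k-v^2_k|\ge ck^{-1/2}$ with probability bounded away from zero. The two global Q-functions differ by $\gamma(v^1_k-v^2_k)$. So the almost sure $O(1/k)$ mismatch bound stated in Proposition 2 of \citet{Donmez26} cannot hold in general.

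\textit{The bracketed terms in \eqref{eq:exponents}.} In the same game, let the reward be constantly $1$, and take $\rho_\beta=1$. Put $y_k:=\frac1{1-\gamma}-q_k$ and $z_k:=\frac1{1-\gamma}-v_k$. By induction, $\gamma z_k\le y_k\le z_k$. Hence $z_{k+1}\ge(1-\frac{1-\gamma}{k+1})z_k$, and so $z_k\ge ck^{-(1-\gamma)}$. The term $1-\gamma$ is thus needed in the rate for the values. The term $\rho_\epsilon$ is needed in the bounds on $\NG(\pi_k)$ of order $\eta_k$, since a strictly dominated action in a one-state game forces $\NG(\pi_k)\ge c\epsilon_k$.

\section{Concluding Remarks}\label{sec:conclusion}

The actor-dual-critic dynamics converge in zero-sum and identical-interest stochastic games with arbitrary transitions, on all states that are visited infinitely often. Decaying exploration removes the approximation error, and the convergence has explicit rates. In the identical-interest case, the reason is that the actors' errors cannot accumulate along a slowly moving polynomial payoff.

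We do not claim that the exponents are optimal, and the semialgebraic constants are not explicit. Two questions remain open: whether the zero-sum exponent for greedy actors can be made independent of the number of actions, and whether the strategies converge to a single equilibrium in every identical-interest game.

\end{document}
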